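# Hybrid Coding Is Optimal for Empirical Coordination of Positive Targets over Low-Noise $m$-ary Symmetric and Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse for the empirical coordination of source, channel input, channel output and action, with non-causal encoder and decoder. Consider targets that are bounded below by a fixed multiple of the channel transition probabilities. We show that the hybrid coding inner bound of Cuff and Schieler is exact for these targets once the noise is below an explicit, very small threshold. This holds for erasure channels and for a class of channels that includes the $m$-ary symmetric ones. At arbitrary noise levels, we characterize the achievable distributions of source, input and action whose backward channel is positive and depends weakly on the input. This second result covers erasure channels and, under a separation condition, positive channels with distinct rows. The proofs rest on an inequality that holds at every block length: if the posterior of the source is close to a positive product distribution, then few input symbols are undecodable.

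## I. Introduction

An agent that signals through its own actions faces two demands. The signal has to suit the state of the environment, and it has to inform a second agent who does not see that state [1], [2]. In the framework of empirical coordination [3], this is a question about joint types. Which distributions of the source $S$, the input $X$, the output $Y$ and the action $\widehat S$ can a block code produce?

For non-causal encoding and decoding, Cuff and Schieler [4] obtained an inner bound by hybrid coding. Cervia, Luzzi, Bloch and Le Treust [5] gave a polar code construction for this bound and noted that the region itself was unknown. Matching converses are available for a perfect channel [2], for lossless decoding, and for source variables independent of the channel variables [6]. The region is also known when the encoder [4] or the decoder [7] is causal. A non-causal decoder is harder to handle because it can use analog information from all other time instants without decoding a codeword. The usual choice of auxiliary variable retains only the past or only the future outputs.

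In this paper we prove a matching converse for noisy channels on a full-dimensional set of targets. Given any lower bound on the target probabilities, the Cuff–Schieler bound is exact for every $m$-ary symmetric or erasure channel with small enough noise. Continuity would only suggest that the gap vanishes with the noise. We show that it equals zero on an interval of positive noise levels. As a consequence, over such channels we find the optimal value of every common-payoff problem in which a perfect channel falls short of the full-information payoff. We also obtain exact results at higher noise levels for a smaller set of targets. We do not claim that the bound is tight for all channels and targets.

The main step shows that a code loses a fixed amount of information for each input symbol that the decoder cannot recover. This loss exceeds anything that the symbol can contribute to coordination. The proof uses independent samples from a posterior and reveals a random subset of the source symbols, two devices familiar from Bayesian inference (see, e.g., [11]). Auxiliary observations of the source also appear in the source-channel converses of [9], [10]. Our separation condition excludes the symbol-by-symbol matching studied in [12], and the result that uses it relies on the Majority Is Stablest theorem [13].

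Section II describes the model and states the results. Section III proves the decoding inequality, and Section IV derives the converses from it. The remaining proofs are in the Appendix.

## II. Problem statement

### A. Notation

Alphabets are finite and have at least two letters. Logarithms are natural. We write $\mathbf S=S^{1:n}=(S^1,\dots,S^n)$, and $\mathbf S[A]$ for the components indexed by $A\subset[1,n]$. The Kullback–Leibler divergence is $\mathbb D(\cdot\|\cdot)$, the Hamming distance is $d_H$, and $\mathbf 1_z$ is the point mass at $z$. We often use the Donsker–Varadhan inequality
$$\mathbb E_P F\le \mathbb D(P\|Q)+\log \mathbb E_Q e^F. \tag{1}$$

The channel is $W=P_{Y|X}$, with rows $W_x$, and $W_{\mathbf x}=\prod_i W_{x^i}$. Set
$$b:=\min_{x\ne x'}\Big(-\log\sum_y\sqrt{W_x(y)W_{x'}(y)}\Big),\qquad d:=\max_{x,x'}\mathbb D(W_x\|W_{x'}).$$
For a parameter $\gamma\in(0,1)$, we always write $G:=2+\log(1/\gamma)$.

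### B. System model and main results

The model is that of [4], [5]. Node 1 observes $\mathbf S$, which is i.i.d. with a positive distribution $P_S$, and sends $\mathbf X=f_n(\mathbf S,C)$ over the memoryless channel $W$. Node 2 receives $\mathbf Y$ and outputs $\widehat{\mathbf S}=g_n(\mathbf Y,C)$. The common randomness $C$ is independent of the source and of the noise. It is unlimited, so it can include any private randomness.

**Definition 1.** A target $P_{SXY\widehat S}$ is *achievable* if, for some sequence of codes, the joint type of $(\mathbf S,\mathbf X,\mathbf Y,\widehat{\mathbf S})$ converges to it in probability. The set of achievable targets is $\mathcal R$. A distribution $P_{SX\widehat S}$ is achievable if it is a marginal of an element of $\mathcal R$.

**Theorem 1 (Cuff and Schieler [4]).** *The region $\mathcal R$ contains the set $\mathcal R'$ of targets for which there is a finite-valued $U$ with*
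$$P_{SUXY\widehat S}=P_SP_{U|S}P_{X|US}WP_{\widehat S|UY},\qquad I(U;S)\le I(U;Y).$$

For $\kappa\ge1$, put $b_0(\gamma,\kappa):=5\cdot10^4\,\kappa^2G^4\gamma^{-11\kappa}$.

**Definition 2.** The channel $W$ is *$\gamma$-clean* if one of the following holds:

- for some $\kappa\ge1$, we have $d\le\kappa b$ and $b_0(\gamma,\kappa)\le b<\infty$ (the *balanced* case);
- $W$ is an erasure channel with erasure probability $0<\epsilon\le\exp(-31|\mathcal X|G^2)$.

The $m$-ary symmetric channel with error probability $p\to0$ has $b\sim\frac12\log\frac1p$ and $d\sim\log\frac1p$. For every $\gamma$, it is therefore $\gamma$-clean, with $\kappa=3$, for all small enough $p>0$.

The following is our main result.

**Theorem 2.** *Let $\delta>0$, and let $W$ be $\gamma$-clean with $\gamma=|\mathcal S|^{-1/\delta}$. Let $P$ be a target with*
$$P(s,x,y,\hat s)\ge\delta\,W(y|x)\quad\text{for all } s,x,y,\hat s .$$
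*Then $P\in\mathcal R$ if and only if $P\in\mathcal R'$. In that case one can take $U=(X,V)$ and $\widehat S=V(Y)$, where $V$ is a random map from $\mathcal Y$ to $\widehat{\mathcal S}$.*

If the output is not part of the target, the auxiliary variable disappears, and we can also treat higher noise levels. For a positive kernel $q(s|x,v)$ and positive distributions $r,r'$, define
$$\omega(q):=\max_{s,x,x',v}\log\frac{q(s|x,v)}{q(s|x',v)},\qquad \rho(r,r'):=\max_{a,a'}\log\frac{r(a)r'(a')}{r(a')r'(a)}.$$
For a channel with positive entries, let $\rho_W:=\max_{x,x'}\rho(W_x,W_{x'})$. We call a positive kernel $q_0(s|\hat s)$ *separated* if $\rho(q_0(\cdot|\hat s),q_0(\cdot|\hat s'))>\rho_W$ for all $\hat s\ne\hat s'$.

**Theorem 3.** *Let $P(s,x,\hat s)=P(x,\hat s)q(s|x,\hat s)$ have source marginal $P_S$, with backward channel $q\ge\gamma$. Assume one of the following:*

*(a) $W$ is $\gamma$-clean.*

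*(b) $W$ is an erasure channel with $0<\epsilon<1$, and $\omega(q)\le(1-\epsilon)e^{-34|\mathcal X|G}$.*

*(c) $W$ has positive entries and distinct rows, and $|q(s|x,\hat s)-q_0(s|\hat s)|\le\eta$ for all $s,x,\hat s$. Here $q_0$ is separated and $\eta=\eta(W,q_0)>0$ is the constant of Lemma 4.*

*Then $P$ is achievable if and only if*
$$I(S;X,\widehat S)\le I(X;Y). \tag{2}$$
*Without (a)–(c), if $b\ge b_0(\gamma,\kappa)$ for some $\kappa\ge1$, then an achievable $P$ violates (2) by at most $|\mathcal X|e^{-3\kappa b}$.*

**Corollary 1.** *Let $u(s,x,\hat s)\in[0,1]$ be a payoff. Let $v(W)$ be the maximum of $\mathbb E u$ over $P_{X\widehat S|S}$ subject to (2), and let $v_0$ be this maximum for the perfect channel $Y=X$. Suppose that $\sigma:=\mathbb E\max_{x,\hat s}u(S,x,\hat s)-v_0>0$. If $W$ is $\gamma$-clean with $\gamma=|\mathcal S|^{-2/\sigma}\min_sP_S(s)$, then the supremum of the expected average payoff over all codes is $v(W)$.*

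**Remark 1.** These results determine parts of the boundary of the region.

- Take binary alphabets and a low-noise binary symmetric channel. Let $S$ be uniform, and let $\widehat S$ be $S$ flipped with probability $D$. Let $(X,Y)$ be independent of both, with $\mathbb P\{X=1\}=1/10$. As $D$ goes from $1/2$ to $1/20$, the target leaves $\mathcal R$. With $\delta=1/500$, Theorem 2 decides every target in a neighborhood of this segment.
- Take a non-uniform binary source and a binary symmetric channel with $0<p<1/2$ and capacity below $H(S)$. Shannon's optimal Hamming distortion satisfies $0<D<p$, so its backward channel is separated. Case (c) gives the exact region of triples around this operating point.

**Remark 2.** Under the hypotheses of Theorem 2, no scheme can improve on the region addressed by the polar construction of [5]. That construction is written for binary $U$, and its non-binary extension is indicated there. The same targets are strongly achievable with enough common randomness if and only if they lie in $\mathcal R'$. Sufficiency is [8, Theorem 1], and necessity holds because strong coordination implies empirical coordination.

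**Remark 3.** The thresholds are far too small for numerical use and have not been optimized. Some dependence on $\gamma$ is necessary in (a). For a uniform binary source, let $X$ be $S$ flipped with probability $\gamma$, and let $\widehat S$ be independent of both. This target needs no coding, but it violates (2) on a binary symmetric channel with $\gamma<p<1/2$. For other nearly perfect channels, such as the Z-channel, we prove only the approximate statement at the end of Theorem 3.

## III. Decoding the signal from a good predictor

### A. The decoding inequality

In this section $\mathbf S$ has an arbitrary distribution, $\mathbf X$ is a deterministic function of $\mathbf S$, and $\mathbf Y\sim W_{\mathbf X}$. A *$\gamma$-predictor* assigns to every $\mathbf y$ a product distribution $R^{\mathbf y}=\prod_jR_j^{\mathbf y}$ on $\mathcal S^n$ with $R_j^{\mathbf y}(s)\ge\gamma$ for all $j,s$. Let $\widehat X^i(\mathbf y)$ be a maximum a posteriori estimate of $X^i$, and define
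$$\Delta:=\mathbb E\,\mathbb D(P_{\mathbf S|\mathbf Y}\|R^{\mathbf Y}),\qquad N:=\sum_{i=1}^n\mathbb P\{X^i\ne\widehat X^i(\mathbf Y)\}.$$

**Proposition 1.** *For every $n$ and every $\gamma$-predictor:*

*(i) If $W$ is $\gamma$-clean, then $GN\le\Delta$.*

*(ii) If $W$ is an erasure channel with $0<\epsilon<1$, then $(1-\epsilon)e^{-34|\mathcal X|G}N\le\Delta$.*

*(iii) If $b\ge b_0(\gamma,\kappa)$, then $GN\le\Delta+n|\mathcal X|e^{-3\kappa b}$.*

If $b=\infty$ then $N=0$, so we assume $b<\infty$. Put $\alpha:=1/(2G)$. We need two elementary lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $r,r'\ge\gamma$ be distributions, $L=\log(r/r')$ and $D=\mathbb D(r\|r')$. For $\lambda\ge1$,*
$$\mathbb E_re^{-\alpha L}\le1-\tfrac12\alpha D,\qquad \mathbb E_re^{\alpha L}\le1+\tfrac32\alpha D,\qquad \mathbb E_re^{\lambda L}\le1+\lambda^2G\gamma^{-\lambda}D.$$

**Lemma 2.** *Let a random variable $\xi$ determine a set $A\subset[1,n]$ and distributions $r_j,r'_j\ge\gamma$ for $j\in A$. Suppose that $\mathbb E\,\mathbb D(P_{\mathbf S[A]|\xi}\|\prod_{j\in A}r_j)\le\Delta'$. Put*
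$$\Lambda=\mathbb E\sum_{j\in A}\log\frac{r_j(S^j)}{r'_j(S^j)},\qquad \mathcal D=\mathbb E\sum_{j\in A}\mathbb D(r_j\|r'_j).$$
*Then $\frac12\mathcal D-2G\Delta'\le\Lambda\le\frac32\mathcal D+2G\Delta'$.*

One consequence will be used twice. Suppose that $(\mathbf S,\mathbf Z)$ has the same distribution as $(\mathbf S,\mathbf Y)$. Take $\xi=(\mathbf Y,\mathbf Z)$, $A=[1,n]$, $r_j=R_j^{\mathbf Y}$ and $r_j'=R_j^{\mathbf Z}$. Then $\Lambda=0$, and we may take $\Delta'=\Delta+I(\mathbf S;\mathbf Z|\mathbf Y)$. Hence
$$\sum_j\mathbb E\,\mathbb D(R_j^{\mathbf Y}\|R_j^{\mathbf Z})\le4G\big(\Delta+I(\mathbf S;\mathbf Z|\mathbf Y)\big). \tag{3}$$

### B. Resampling the source

Fix $t\in(0,1]$ and extend $(\mathbf S,\mathbf Y)$ as follows.

- Form a set $A$, independent of $(\mathbf S,\mathbf Y)$, by including each index independently with probability $t$.
- Given $(\mathbf Y,A,\mathbf S[A^c])$, draw a conditionally independent copy $\mathbf S'$ of $\mathbf S$. Let $\mathbf X'$ be its encoding.
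- Given $(\mathbf S,\mathbf S',\mathbf Y,A)$, draw $(\mathbf Z,\mathbf Z')$ from a coupling of $W_{\mathbf X}$ and $W_{\mathbf X'}$. The coupling is chosen in Section III-C.

The distribution of $(\mathbf S,\mathbf S',\mathbf Y,A)$ is symmetric in $\mathbf S$ and $\mathbf S'$, and these two sequences agree outside $A$. Each of the triples $(\mathbf S,\mathbf Y,\mathbf Z)$ and $(\mathbf S',\mathbf Y,\mathbf Z')$ is independent of $A$. Each consists of a source sequence and two conditionally independent channel outputs. In particular,
$$\mathcal E:=\sum_j\mathbb E\,\mathbb D(R_j^{\mathbf Y}\|R_j^{\mathbf Z})=\sum_j\mathbb E\,\mathbb D(R_j^{\mathbf Y}\|R_j^{\mathbf Z'})$$
does not depend on $t$. It measures how much the channel noise moves the predictor. Define also
$$N_t:=\mathbb E\,d_H(\mathbf X,\mathbf X'),\qquad \Lambda_t:=\mathbb E\sum_{j\in A}\log\frac{R_j^{\mathbf Y}(S^j)}{R_j^{\mathbf Z'}(S^j)}.$$

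**Lemma 3.** *For every channel with $b<\infty$,*
$$\Lambda_t\ge\tfrac12t\mathcal E-2G\Delta,\qquad bN_t\le\tfrac32t\mathcal E+3G\Delta,\qquad bN\le\tfrac32\mathcal E+3G\Delta. \tag{4}$$

*Proof.* Given $\xi=(\mathbf S',\mathbf Y,\mathbf Z',A)$, the vector $\mathbf S[A]$ has its posterior distribution given $(\mathbf Y,\mathbf S[A^c])$. Let $\Delta_t$ be the mean divergence of this distribution from $\prod_{j\in A}R_j^{\mathbf Y}$. The chain rule gives $\Delta_t\le\Delta$. By Lemma 2,
$$\tfrac12t\mathcal E-2G\Delta\le\Lambda_t\le\tfrac32t\mathcal E+2G\Delta. \tag{5}$$

We now bound $I:=I(\mathbf S;\mathbf Y|\mathbf S',A)$ from both sides. Let $\Pi=P_{\mathbf Y|\mathbf S\mathbf S'A}$. By symmetry, $I=\mathbb E\,\mathbb D(\Pi\|W_{\mathbf X'})=\mathbb E\,\mathbb D(\Pi\|W_{\mathbf X})$. Averaging the two expressions and applying the log-sum inequality gives
$$I\ge\mathbb E\Big[-\log\sum_{\mathbf y}\sqrt{W_{\mathbf X}(\mathbf y)W_{\mathbf X'}(\mathbf y)}\Big]\ge bN_t.$$

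On the other hand, $\mathbf Z'$ is independent of $\mathbf S$ given $(\mathbf S',A)$. Therefore
$$H(\mathbf S|\mathbf S',A)\le-\mathbb E\sum_{j\in A}\log R_j^{\mathbf Z'}(S^j),$$
while
$$H(\mathbf S|\mathbf S',A,\mathbf Y)=-\mathbb E\sum_{j\in A}\log R_j^{\mathbf Y}(S^j)-\Delta_t.$$
Thus $bN_t\le I\le\Lambda_t+\Delta$, and (5) gives the second claim.

Finally, take $t=1$ and let $\pi$ be the posterior of $X^i$ given $\mathbf Y$. Then $\mathbb P\{X^i\ne X'^i|\mathbf Y\}=1-\sum_x\pi(x)^2\ge1-\max_x\pi(x)$. Hence $N\le N_1$, which gives the third claim. ∎

### C. Balanced channels

We prove the balanced case of (i) together with (iii). By (4), decoding errors force $\mathcal E$ to be large unless $\Delta$ is large. A large $\mathcal E$ means that comparing $R^{\mathbf Z}$ with $R^{\mathbf Z'}$ reveals much about $(\mathbf S,A)$. We show that $\mathbf Z'$ differs too little from $\mathbf Z$ to carry this information.

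Choose
$$\lambda=11\kappa,\qquad t=\frac{\gamma^\lambda}{8G^2\lambda^2},\qquad M:=\tfrac32t\mathcal E+3G\Delta.$$
The assumption $b\ge b_0(\gamma,\kappa)$ implies $tb\ge51G^2$, and so $\log(1/t)\le b$. By (4),
$$bN_t\le M,\qquad tbN\le M. \tag{6}$$

*Step 1: the coupling.* Draw $\mathbf Z\sim W_{\mathbf X}$, and then draw the components of $\mathbf Z'$ independently as described below. For reference kernels $Q_i(\cdot|\mathbf z)$, write
$$J:=\sum_i\mathbb E\,\mathbb D\big(P_{Z'^i|\mathbf S\mathbf S'\mathbf ZA}\,\|\,Q_i(\cdot|\mathbf Z)\big).$$

In the balanced case, set $\zeta=0$. Draw $Z'^i$ from $W_{X'^i}$ if $X^i\ne X'^i$, and from $(1-t)\mathbf 1_{Z^i}+tW_{X^i}$ otherwise. Take
$$Q_i(\cdot|\mathbf Z)=(1-t)\mathbf 1_{Z^i}+tW_{\widehat X^i(\mathbf Z)}.$$
An index with $X^i\ne X'^i$ contributes at most $d+\log(1/t)\le2\kappa b$. By convexity, any other index contributes at most $td$, and it contributes zero if $X^i=\widehat X^i(\mathbf Z)$. Hence $J\le2\kappa bN_t+\kappa tbN$.

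For (iii), set $\zeta=|\mathcal X|e^{-3\kappa b}$. Draw $Z'^i$ from $W_{X'^i}$ if $X^i\ne X'^i$, and put $Z'^i=Z^i$ otherwise. Take
$$Q_i(\cdot|\mathbf Z)=\frac{\mathbf 1_{Z^i}+e^{-3\kappa b}\sum_xW_x}{1+\zeta}.$$
Then $J\le3\kappa bN_t+n\log(1+\zeta)$.

In both cases $\mathbf Z'$ has the required conditional distribution $W_{\mathbf X'}$, and (6) gives
$$J\le3\kappa M+n\zeta. \tag{7}$$

*Step 2: a change of measure.* Compare the true distribution $P$ of $(\mathbf Z,\mathbf S,A,\mathbf Z')$ with
$$Q(\mathbf z,\mathbf s,a,\mathbf z')=P_{\mathbf Z}(\mathbf z)\,R^{\mathbf z}(\mathbf s)\,P_A(a)\prod_iQ_i(z'^i|\mathbf z).$$
Under $P$, the set $A$ is independent of $(\mathbf S,\mathbf Z)$. The chain rule and convexity therefore give $\mathbb D(P\|Q)\le\Delta+J$. Put
$$L_j=\log\frac{R_j^{\mathbf Z}(S^j)}{R_j^{\mathbf Z'}(S^j)},\qquad F=\lambda\sum_{j\in A}L_j-\alpha\sum_{j\notin A}L_j.$$

Under $P$, the triples $(\mathbf S,\mathbf Y,A)$, $(\mathbf S,\mathbf Z,A)$ and $(\mathbf S',\mathbf Z',A)$ have the same distribution, and $S^j=S'^j$ for $j\notin A$. Thus the sum over $A$ has mean $\Lambda_t$, and the sum over $A^c$ has mean zero. So $\mathbb E_PF=\lambda\Lambda_t$.

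Under $Q$, given $(\mathbf Z,\mathbf Z')$, the expectation of $e^F$ factors over $j$. Let $D_j=\mathbb D(R_j^{\mathbf Z}\|R_j^{\mathbf Z'})$. By Lemma 1 and $t\le1/2$, the $j$-th factor is at most
$$t\big(1+\lambda^2G\gamma^{-\lambda}D_j\big)+(1-t)\Big(1-\frac{D_j}{4G}\Big)\le1.$$
Inequality (1) now gives
$$\lambda\Lambda_t\le\Delta+J. \tag{8}$$

*Step 3: conclusion.* Combining (4), (7) and (8),
$$\tfrac{11}2\kappa t\mathcal E-22\kappa G\Delta\le\Delta+\tfrac92\kappa t\mathcal E+9\kappa G\Delta+n\zeta.$$
Hence $t\mathcal E\le32G\Delta+n\zeta$. By (6),
$$51G^2N\le tbN\le M\le51G(\Delta+n\zeta).$$
This proves (iii) and the balanced case of (i). ∎

### D. Erasure channels

Here $d=\infty$, since a fresh output may reveal a very unlikely input. We avoid this by revealing only symbols that the decoder has already guessed correctly.

Fix $\theta\in(0,1/2]$. Obtain $\mathbf Y^+$ from $\mathbf Y$ by filling in, independently with probability $\theta$, each erased position at which $X^i=\widehat X^i(\mathbf Y)$. Then add $\mathbf Z$ and $\mathbf S'$ so that the joint distribution is
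$$P(\mathbf s,\mathbf y,\mathbf y^+)\;P_{\mathbf Y|\mathbf S\mathbf Y^+}(\mathbf z|\mathbf s,\mathbf y^+)\;P_{\mathbf S|\mathbf Y}(\mathbf s'|\mathbf y).$$
The pair $(\mathbf S,\mathbf Z)$ is distributed as $(\mathbf S,\mathbf Y)$. Let $\mathbf X'$ be the encoding of $\mathbf S'$.

*Step 1: $\mathbf Z$ adds little information.* Compare the rule that produces $\mathbf Y^+$ with two other rules. Both fill in every erased position independently with probability $\theta$. The first uses $\widehat X^i(\mathbf Y)$, and the second uses $X^i$. They differ from the true rule only at decoding errors. The mean divergence of the true rule from either of them is thus $N\log\frac1{1-\theta}\le2\theta N$.

The first rule does not depend on $\mathbf S$, so $I(\mathbf S;\mathbf Y^+|\mathbf Y)\le2\theta N$.

Under the second rule, the distribution of $\mathbf Y$ given $(\mathbf S,\mathbf Y^+)$ is the kernel $B(\cdot|\mathbf Y^+)$ that erases each unerased symbol independently with probability
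$$\beta=\frac{\epsilon\theta}{1-\epsilon+\epsilon\theta}.$$
By the chain rule, the true distribution satisfies
$$\mathbb E\,\mathbb D\big(P_{\mathbf Y|\mathbf S\mathbf Y^+}\|B(\cdot|\mathbf Y^+)\big)\le2\theta N. \tag{9}$$
Since $B$ does not depend on $\mathbf S$, we get $I(\mathbf S;\mathbf Z|\mathbf Y,\mathbf Y^+)\le2\theta N$. Altogether, $I(\mathbf S;\mathbf Z|\mathbf Y)\le4\theta N$.

*Step 2: an upper bound on $I:=I(\mathbf S';\mathbf Y|\mathbf S,\mathbf Y^+)$.* Given $(\mathbf S,\mathbf Y^+)$, the vectors $\mathbf Z$ and $\mathbf S'$ are independent. Hence
$$I=H(\mathbf S'|\mathbf S,\mathbf Y^+)-H(\mathbf S'|\mathbf Y)\le\mathbb E\log\frac{R^{\mathbf Y}(\mathbf S')}{R^{\mathbf Z}(\mathbf S')}+\Delta.$$
Apply Lemma 2 to $\mathbf S'$ with $\xi=(\mathbf Y,\mathbf Z)$ and $\Delta'=\Delta$, and then use (3). This gives
$$I\le6G(\Delta+4\theta N)+2G\Delta+\Delta\le9G\Delta+24G\theta N. \tag{10}$$

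*Step 3: a lower bound on $I$.* Let $\mathcal M$ be the set of positions at which $\mathbf Y^+$ is unerased and differs from $\mathbf X'$. It is determined by $(\mathbf S',\mathbf Y^+)$. Every such position is erased in $\mathbf Y$, because $\mathbf X'$ agrees with the unerased part of $\mathbf Y$. Under $B$, erasing all of $\mathcal M$ has probability $\beta^{|\mathcal M|}$. With (9), this gives
$$\mathbb E|\mathcal M|\log\frac1\beta\le\mathbb E\,\mathbb D\big(P_{\mathbf Y|\mathbf S\mathbf Y^+\mathbf S'}\|B(\cdot|\mathbf Y^+)\big)\le I+2\theta N.$$
Let $\pi_i=\mathbb P\{X^i=\widehat X^i|\mathbf Y\}\ge1/|\mathcal X|$. Then $\mathbb P\{i\in\mathcal M|\mathbf Y\}=\theta\pi_i(1-\pi_i)$, so $\mathbb E|\mathcal M|\ge\theta N/|\mathcal X|$. From (10) and $G\ge2$ we conclude that
$$\theta N\Big(\frac{\log(1/\beta)}{|\mathcal X|}-25G\Big)\le9G\Delta.$$

For the erasure case of (i), take $\theta=1/2$. Then $\beta\le\epsilon$, and the bracket is at least $31G^2-25G\ge18G^2$. For (ii), take $\theta=(1-\epsilon)e^{-34|\mathcal X|G}$. Then $\beta\le e^{-34|\mathcal X|G}$, and the bracket is at least $9G$. This completes the proof of Proposition 1. ∎

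## IV. Proof of Theorems 2 and 3

### A. Preliminary results

Case (c) of Theorem 3 needs one more decoding inequality, which is proved in Appendix B.

**Lemma 4.** *Let $W$ have positive entries and distinct rows, and let $q_0$ be separated. There is $\eta=\eta(W,q_0)>0$ with the following property. Suppose that $|q(s|x,\hat s)-q_0(s|\hat s)|\le\eta$ for all $s,x,\hat s$. Then, in the setting of Section III-A and for any functions $\widehat S^j(\mathbf y)$, the predictor $R_j^{\mathbf y}=q(\cdot|\widehat X^j(\mathbf y),\widehat S^j(\mathbf y))$ satisfies $\omega(q)N\le\Delta$.*

The next lemma turns a decoding inequality into a single-letter bound. We write $I(P_X,W)$ for the mutual information of the channel with input distribution $P_X$.

**Lemma 5.** *Consider any code, a positive kernel $q(s|x,v)$, and variables $V^i$ that are functions of $(\mathbf Y,C)$. Suppose that, given each value of $C$, the predictor $R_i^{\mathbf Y}=q(\cdot|\widehat X^i,V^i)$ satisfies $\omega(q)N\le\Delta+n\zeta$. Let $\bar P$ be the average over $i$ of the distribution of $(S^i,X^i,V^i)$. Then*
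$$\mathbb E_{\bar P}\log\frac{q(S|X,V)}{P_S(S)}\le I(\bar P_X,W)+\zeta. \tag{11}$$

*Proof.* Fix $C$, so that the code is deterministic. The source is i.i.d., so the definition of $\Delta$ gives
$$\sum_i\mathbb E\log\frac{q(S^i|\widehat X^i,V^i)}{P_S(S^i)}=I(\mathbf S;\mathbf Y)-\Delta.$$
Replacing each $\widehat X^i$ by $X^i$ increases the left side by at most $\omega(q)N\le\Delta+n\zeta$. Moreover, $I(\mathbf S;\mathbf Y)\le\sum_iI(X^i;Y^i)$. Divide by $n$, average over $C$, and use the concavity of $I(\cdot,W)$. ∎

If $q\ge\gamma$, then $\omega(q)\le G$. By Proposition 1(i), on a $\gamma$-clean channel (11) holds with $\zeta=0$ for every $q\ge\gamma$.

### B. Converse proofs

*Proof of Theorem 3.* Condition (2) is sufficient by Theorem 1 with $U=(X,\widehat S)$. For the converse, apply Lemma 5 with $V^i=\widehat S^i$ and with the backward channel $q$ of the target. Its hypothesis holds with $\zeta=0$ by Proposition 1(i) in case (a), by Proposition 1(ii) in case (b), and by Lemma 4 in case (c). For the last statement, it holds with $\zeta=|\mathcal X|e^{-3\kappa b}$ by Proposition 1(iii). The distribution $\bar P$ is the expected joint type, so it converges to $P$. The left side of (11) then converges to $I(S;X,\widehat S)$, and the right side to $I(X;Y)+\zeta$. ∎

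*Proof of Theorem 2.* By Theorem 1, it suffices to prove the converse. Take a sequence of codes that achieves $P$.

*Step 1: the decoder's response maps.* Let $\mathcal V$ be the set of maps from $\mathcal Y$ to $\widehat{\mathcal S}$. Let $V^i(y)$ be the $i$-th action that the decoder would take if $Y^i$ were replaced by $y$. Then $\widehat S^i=V^i(Y^i)$. Since $V^i$ depends only on $C$ and the other outputs, $Y^i$ has distribution $W_{X^i}$ given $(S^i,X^i,V^i)$.

For a nonnegative measure $\nu$ on $\mathcal S\times\mathcal X\times\mathcal V$, define
$$(\Phi\nu)(s,x,y,\hat s)=\sum_{v:\,v(y)=\hat s}\nu(s,x,v)$$
at the indices with $W(y|x)>0$. Let $\mathcal K$ be the cone of nonnegative arrays on these indices whose sum over $\hat s$ does not depend on $y$. The image of $\Phi$ is exactly $\mathcal K$. Indeed, a preimage is obtained by drawing the values $v(y)$ independently given $(s,x)$.

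Let $\bar P_n$ be the average distribution of $(S^i,X^i,V^i)$. The expected joint type of the code is $W(y|x)(\Phi\bar P_n)(s,x,y,\hat s)$. Therefore
$$\Phi\bar P_n\to a,\qquad a(s,x,y,\hat s):=\frac{P(s,x,y,\hat s)}{W(y|x)}\ge\delta.$$
In particular, $a$ lies in the relative interior of $\mathcal K$.

*Step 2: a positive kernel from duality.* The backward channel of $\bar P_n$ may have small entries, so we construct a different kernel. Define
$$h(\nu)=-\sum_{s,x,v}\nu(s,x,v)\log\frac{\nu(s,x,v)}{\sum_{s'}\nu(s',x,v)},\qquad \Psi(k)=\max_{\nu:\,\Phi\nu=k}h(\nu).$$
For a probability measure, $h$ equals $H(S|X,V)$. Both functions are nonnegative, concave and positively homogeneous. A supergradient of $\Psi$ at $a$ thus gives a linear functional $\ell$ with $\Psi\le\ell$ on $\mathcal K$ and $\Psi(a)=\ell(a)$.

Put $c(s,x,v)=\ell(\Phi\mathbf 1_{(s,x,v)})$, so that $h(\nu)\le\sum\nu c$ for all $\nu$. Fix $(x,v)$, and take $\nu=e^{-c}$ on $\mathcal S\times\{(x,v)\}$ and zero elsewhere. With $z(x,v)=\sum_se^{-c(s,x,v)}$, we have $h(\nu)=\sum\nu c+z\log z$. Hence $z(x,v)\le1$.

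The array $\Phi\mathbf 1_{(s,x,v)}$ has entries in $\{0,1\}$, so $a-\delta\Phi\mathbf 1_{(s,x,v)}\in\mathcal K$. Since $\ell\ge0$ on $\mathcal K$,
$$\delta\,c(s,x,v)\le\ell(a)=\Psi(a)\le\log|\mathcal S|.$$
The kernel $q(s|x,v)=e^{-c(s,x,v)}/z(x,v)$ therefore satisfies $q\ge e^{-c}\ge|\mathcal S|^{-1/\delta}=\gamma$.

*Step 3: the auxiliary variable.* Inequality (11) applies to this $q$ with $\zeta=0$. Since $\log q\ge-c$, it gives
$$H(S)-\ell(\Phi\bar P_n)\le I\big((\bar P_n)_X,W\big).$$
Letting $n\to\infty$, we obtain $H(S)-\Psi(a)\le I(X;Y)$.

Let $\nu^*$ attain $\Psi(a)$. It is a probability measure with the same $(S,X)$-marginal as $P$. Draw $(S,X,V)\sim\nu^*$, draw $Y\sim W_X$, and put $\widehat S=V(Y)$. Since $\Phi\nu^*=a$, the tuple $(S,X,Y,\widehat S)$ has distribution $P$. The variable $U=(X,V)$ gives the factorization of Theorem 1, and
$$I(U;S)=H(S)-\Psi(a)\le I(X;Y)=I(U;Y).$$
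Hence $P\in\mathcal R'$. ∎

## Appendix

### A. Proof of Lemmas 1 and 2

Let $\phi(u)=e^u-1-u$. For every real $a$,
$$\mathbb E_re^{aL}=1+aD+\mathbb E_r\phi(aL).$$
The choice $a=-1$ gives $D=\mathbb E_r\phi(-L)$. We have $\phi(-u)\ge u^2/(2+|u|)$. This is clear for $u\le0$, and for $u\ge0$ it is equivalent to $\tanh(u/2)\le u/2$. Since $|L|\le\log(1/\gamma)$, it follows that $\mathbb E_rL^2\le GD$.

For $|u|\le1$ we have $\phi(u)\le u^2$. Thus $\mathbb E_r\phi(\pm\alpha L)\le\alpha^2GD=\alpha D/2$, which proves the first two bounds of Lemma 1. The third follows from $\phi(\lambda L)\le\frac12\lambda^2\gamma^{-\lambda}L^2$ and $\lambda\le\frac12\lambda^2G\gamma^{-\lambda}$.

For Lemma 2, condition on $\xi$ and apply (1) with $Q=\prod_{j\in A}r_j$ and $F=\pm\alpha\sum_{j\in A}\log(r_j/r'_j)(S^j)$. By Lemma 1 and $\log(1+u)\le u$, averaging over $\xi$ gives
$$\alpha\Lambda\le\Delta'+\tfrac32\alpha\mathcal D,\qquad -\alpha\Lambda\le\Delta'-\tfrac12\alpha\mathcal D.$$
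Divide by $\alpha=1/(2G)$. ∎

### B. Proof of Lemma 4

Consider a product of finite probability spaces whose atoms all have probability at least $w>0$. Let $\mathbf Y_\tau$ be obtained from a random point $\mathbf Y$ by resampling each coordinate independently with probability $\tau$. For a $\{0,1\}$-valued function $F$ with mean $\mu$, put
$$\mathrm{NS}_\tau(F)=\mathbb P\{F(\mathbf Y)\ne F(\mathbf Y_\tau)\}=2\big(\mu-\mathbb E[F(\mathbf Y)F(\mathbf Y_\tau)]\big).$$
We use two published results, for fixed $\tau\in(0,1)$.

- *Hypercontractivity* [14, Chapter 10]. There is $c=c(\tau,w)>0$ such that $\mathbb E[F(\mathbf Y)F(\mathbf Y_\tau)]\le\mu^{1+c}$.
- *Majority Is Stablest* [13, Theorem 4.4]. For every $\varepsilon>0$ there is $\iota=\iota(\varepsilon,\tau,w)>0$ with the following property. If resampling any single coordinate changes $F$ with probability less than $\iota$, then $\mathrm{NS}_\tau(F)\ge g_\tau(\mu)-\varepsilon$. Here $g_\tau(\mu)$ is the probability that two standard Gaussians with correlation $1-\tau$ fall on opposite sides of the $\mu$-quantile.

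*Claim.* For every $K$ there are $\tau\in(0,1)$ and $\iota>0$, depending only on $K$ and $w$, such that the following holds. If resampling any single coordinate changes $F$ with probability less than $\iota$, then $\mathrm{NS}_\tau(F)\ge K\tau\,\mathrm{NS}_1(F)$.

To prove it, take $\tau=1-\cos\frac\pi{2k}$, with an integer $k\ge2$ large enough that $K\tau\le\frac1{2k}$. Rotate one Gaussian into an independent one in $k$ equal steps, as in [15]. The union bound gives $g_\tau(\mu)\ge2\mu(1-\mu)/k=\mathrm{NS}_1(F)/k$. We may assume $\mu\le1/2$. Let $\mu_0=(3/4)^{1/c}$. If $\mu\le\mu_0$, hypercontractivity gives $\mathrm{NS}_\tau(F)\ge\mu/2\ge\mathrm{NS}_1(F)/4$. If $\mu>\mu_0$, the second result with $\varepsilon=\mu_0/(2k)$ gives $\mathrm{NS}_\tau(F)\ge\mathrm{NS}_1(F)/(2k)$. This proves the claim.

We turn to the lemma. Set $\gamma=\frac12\min q_0$. Choose $\eta_0\in(0,\gamma/2]$ so small that, for $\hat s\ne\hat s'$, any distributions within sup-distance $2\eta_0$ of $q_0(\cdot|\hat s)$ and $q_0(\cdot|\hat s')$, respectively, are at $\rho$-distance more than $\rho_W$. Take $\eta\le\eta_0$, so that $q\ge\gamma$. The constants $K_1,K_2,K_3$ below depend only on $W$ and $q_0$.

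Given $\mathbf S$, the output has the product distribution $W_{\mathbf X}$. Resample in this space, and put
$$\Sigma_\tau=\sum_j\mathbb P\{\widehat S^j(\mathbf Y)\ne\widehat S^j(\mathbf Y_\tau)\}.$$

*Step 1.* The divergence between two factors of the predictor is at most $G$. It is at most $4|\mathcal S|\eta^2/\gamma$ if the actions agree, and it is zero if the input estimates also agree. Thus $\mathcal E\le G\Sigma_1+8|\mathcal S|\eta^2N/\gamma$. The rows of $W$ are distinct, so $b>0$. For all small enough $\eta$, (4) then gives
$$N\le K_1(\Sigma_1+\Delta). \tag{12}$$

*Step 2.* Comparison with the kernel $\prod_i\big((1-\tau)\mathbf 1_{Y^i}+\tau W_{\widehat X^i(\mathbf Y)}\big)$ shows that $I(\mathbf S;\mathbf Y_\tau|\mathbf Y)\le\tau dN$. Factors with different actions have divergence bounded away from zero. By (3) and (12),
$$\Sigma_\tau\le K_2(\tau\Sigma_1+\Delta)\quad\text{for all }\tau\in(0,1].$$

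Take $\tau$ and $\iota$ from the claim, with $K=2K_2$ and $w=\min W$. Call $j$ *local* for $\mathbf s$ if, given $\mathbf S=\mathbf s$, resampling some single output changes $\widehat S^j$ with probability at least $\iota$. Let $\Sigma_{\rm loc}$ be the expected number of local indices. For every other pair $(\mathbf s,j)$, apply the claim to the indicators of the events $\{\widehat S^j=\hat s\}$ and sum over $\hat s$. This gives $\Sigma_\tau\ge2K_2\tau(\Sigma_1-\Sigma_{\rm loc})$, and hence
$$\Sigma_1\le2\Sigma_{\rm loc}+\Delta/\tau. \tag{13}$$

*Step 3.* Let $\mathbf y$ and $\mathbf y'$ differ only at position $i$. As a function of $s$, the ratio $P_{S^j|\mathbf Y}(s|\mathbf y')/P_{S^j|\mathbf Y}(s|\mathbf y)$ is proportional to
$$\mathbb E\Big[\frac{W(y'^i|X^i)}{W(y^i|X^i)}\,\Big|\,S^j=s,\ \mathbf Y=\mathbf y\Big].$$
If the two posteriors are positive, their $\rho$-distance is therefore at most $\rho_W$. By the choice of $\eta_0$, if $\widehat S^j(\mathbf y)\ne\widehat S^j(\mathbf y')$, then at least one of them is at sup-distance more than $\eta_0$ from its predictor.

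It follows that, if $j$ is local for $\mathbf s$, the event $\|P_{S^j|\mathbf Y}-R_j^{\mathbf Y}\|_\infty>\eta_0$ has probability at least $\iota/2$ given $\mathbf s$. By Pinsker's inequality, and because $R^{\mathbf Y}$ is a product,
$$\iota\eta_0^2\,\Sigma_{\rm loc}\le\sum_j\mathbb E\,\mathbb D(P_{S^j|\mathbf Y}\|R_j^{\mathbf Y})\le\Delta.$$
With (12) and (13), this gives $N\le K_3\Delta$. Finally $\omega(q)\le2\eta/\gamma$, so it suffices to require also that $\eta\le\gamma/(2K_3)$. ∎

### C. Proof of Corollary 1

The value $v(W)$ is achievable by Theorem 1. For the converse, note that $\varphi(P)=I(X;Y)-I(S;X,\widehat S)$ is concave in $P_{X\widehat S|S}$. It is positive when $(X,\widehat S)$ is uniform and independent of $S$. By Lagrange duality there is $\mu\ge0$ with
$$v(W)=\max_P\big[\mathbb E_Pu+\mu\varphi(P)\big].$$
Evaluating at an unconstrained maximizer of $\mathbb Eu$ gives $v_0\ge v(W)\ge v_0+\sigma-\mu\log|\mathcal S|$. Hence $\mu\ge\sigma/\log|\mathcal S|$.

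Take any code. Let $\bar P$ be its expected type of $(S,X,\widehat S)$, and let $\nu$ be the marginal of $w=(x,\hat s)$. By Sinkhorn's theorem [16], a positive matrix can be scaled by rows and columns to have any prescribed positive marginals of equal total mass. So there are functions $f,g$ such that, on the support of $\nu$,
$$q(s|w)=P_S(s)\exp\big(u(s,w)/\mu+f(s)+g(w)\big)$$
is a kernel and $P^\dagger=\nu q$ has source marginal $P_S$. Outside the support of $\nu$, put $q=P_S$.

The marginal condition reads $e^{-f(s)}=\sum_w\nu(w)e^{u(s,w)/\mu+g(w)}$, so $f$ varies by at most $1/\mu$. For each $w$, the function $\log(q/P_S)$ then varies over $s$ by at most $2/\mu$, and it is nonnegative for some $s$. Therefore $q\ge e^{-2/\mu}\min_sP_S(s)\ge\gamma$, and (11) applies with $\zeta=0$.

The function $f+g$ has the same mean under $\bar P$ and $P^\dagger$, and the two distributions have the same input marginal. So (11) becomes
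$$\mathbb E_{\bar P}u\le\mathbb E_{P^\dagger}u+\mu\varphi(P^\dagger)\le v(W).\qquad∎$$
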